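# A Short Convergence Proof for Geometric Median (GM) Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pruned training set should reflect the clean samples even when almost half of the data is corrupt. Acharya, Dhillon and Sanghavi (2024) pursue this goal by herding towards an approximate geometric median. Their main theorem says that the mean of the selected points approaches a neighborhood of the clean mean at rate $O(1/k)$. We give a short, self-contained proof, with a slightly smaller neighborhood. The error bound follows from **one sign inequality** and the triangle inequality. The rate follows from a **one-paragraph proof of perceptron cycling**, with no induction on the dimension. The argument also removes a premise of the original proof that can fail: that the median lies in the relative interior of the convex hull of the data.

## 1 Background

Herding (Welling, 2009) greedily selects points so that their running average tracks a target vector. GM Matching (Acharya et al., 2024, 2025) uses it for data pruning, with the geometric median as the target. It is designed for the following corruption model.

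**Definition 1 ($\alpha$-corrupted data).** A finite multiset $\mathcal D=\mathcal D_{\mathcal G}\cup\mathcal D_{\mathcal B}$ in $\mathbb R^d$ is $\alpha$-corrupted if it consists of $g=|\mathcal D_{\mathcal G}|$ clean points and $b=|\mathcal D_{\mathcal B}|$ **arbitrary** points, where $\alpha=b/g<1$. The clean mean is $\mu^{\mathcal G}=\frac1g\sum_{x\in\mathcal D_{\mathcal G}}x$.

If a proxy model is used, $\mathcal D$ denotes the embedded samples. No property of that model is needed.

**Interior vs Boundary:** The existing routes to an $O(1/k)$ rate depend on where the target lies relative to $\operatorname{conv}\mathcal D$.

- **In the relative interior.** Chen et al. (2010) place a ball around the target and deduce that large herding weights must shrink. Acharya et al. (2024) follow this argument. However, an exact median can be a vertex of the hull, and an approximate one can lie outside it (Section 2.1).
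- **On the boundary.** Gelfand et al. (2010) invoke the perceptron cycling theorem. Its classical proof is an induction on the dimension (Minsky and Papert, 1969; Block and Levin, 1970). Later, quantitative proofs construct intersections of cylinders (Amaldi and Hauser, 2005) or invariant polytopes (Harks, 2026a).
- **Outside the hull.** Herding is a Frank–Wolfe method for minimizing the distance to the target (Bach et al., 2012). Harks (2026b) proves an $O(1/k)$ distance rate for a much larger class of such iterations on polytopes. That proof combines a differential inclusion, identification of the optimal face, and a cycling theorem.

We treat the three cases together, using no interior ball, faces or invariant sets. No result from the papers above is assumed.

## 2 Geometric Median (GM) Matching

**Definition 2 (Approximate geometric median).** Let $\rho(y)=\sum_{x\in\mathcal D}\|y-x\|$. A point $z$ is an $\epsilon$-approximate GM if $\rho(z)\le\min_y\rho(y)+\epsilon$.

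> **GM Matching.** Given such a $z$ and any $\theta_0\in\mathbb R^d$, iterate, breaking ties arbitrarily:
> $$x_{t+1}\in\operatorname*{arg\,max}_{x\in\mathcal D}\langle\theta_t,x\rangle,\qquad \theta_{t+1}=\theta_t+z-x_{t+1}.\tag{1}$$
> The mean of the first $k$ selections is $\mu^{\mathcal S}_k=\frac1k\sum_{t=1}^k x_t$.

The additive accuracy and the recursion (1), in which points may repeat, are the ones used in the proof of Acharya et al. (2024). Their paper also describes a multiplicative accuracy and a variant that deletes selected points. Section 2.1 shows that the stated bound is false for both.

Let $p$ be the point of $\operatorname{conv}\mathcal D$ nearest to $z$, so that $p=z$ whenever $z$ lies in the hull. Define $R,L\ge0$ by
$$R^2=\frac{8g}{(g-b)^2}\sum_{x\in\mathcal D_{\mathcal G}}\|x-\mu^{\mathcal G}\|^2+\frac{2\epsilon^2}{(g-b)^2},\qquad L=\operatorname{diam}\mathcal D+2\|\theta_0\|.$$
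Here $R$ is the radius in the original theorem.

**Theorem 1** (cf. Acharya et al., 2024, Theorem 1). *Let $\mathcal D$ be $\alpha$-corrupted and let $z$ be an $\epsilon$-approximate GM. There is a constant $C=C(\mathcal D,z,\theta_0)$ such that every run of (1) satisfies, for all $k\ge1$,*
$$\|p-\mu^{\mathcal G}\|\le\tfrac45R,\qquad \|\mu^{\mathcal S}_k-p\|\le\frac Ck,\tag{2}$$
*and*
$$\|\mu^{\mathcal S}_k-\mu^{\mathcal G}\|^2\le\tfrac45R^2+\frac{5L^2}{k}.\tag{3}$$
*If the data, the oracle or the run are random, with $g,b,\epsilon$ fixed and $\mathbb EL^2<\infty$, then*
$$\mathbb E\|\mu^{\mathcal S}_k-\mu^{\mathcal G}\|^2\le\frac{8g}{(g-b)^2}\sum_{x\in\mathcal D_{\mathcal G}}\mathbb E\|x-\mu^{\mathcal G}\|^2+\frac{2\epsilon^2}{(g-b)^2}\tag{4}$$
*as soon as $k\,\mathbb ER^2\ge25\,\mathbb EL^2$.*

By (2), the selected mean converges in norm, at rate $O(1/k)$, to a point of the claimed neighborhood. The radius does not depend on the positions of the corrupt points, for any corruption fraction below $1/2$. As in the original analysis, the constant in the rate does depend on them.

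Inequality (4) is the original bound, with the same constants and an explicit time from which it holds. The condition $\mathbb EL^2<\infty$ is implied by the original proof's setting of bounded data and fixed $\theta_0$. If $\mathbb ER^2=0$, the neighborhood is the single point $\mu^{\mathcal G}$. Then (2) gives $\|\mu_k^{\mathcal S}-\mu^{\mathcal G}\|\le C/k$, and (3) gives (4) up to the term $5\,\mathbb EL^2/k$.

The **main idea** is to study $u_t=\theta_t-t(z-p)$ in place of $\theta_t$. Wherever $z$ lies, each increment of $u_t$ has a nonpositive inner product with $u_t$. Expanding a square, as in Novikoff (1962), then leads to (3) and (4). For the rate in (2), we rule out an escape of $u_t$ in a direction $e$ by examining the last step that moves it along $e$. The proofs are in the Supplementary Material.

### 2.1 Evidence from Small Examples

These examples explain the formulation of Theorem 1. They are not used in its proof.

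**(1) The median need not be interior.** Take three clean points at $(0,0)$ and corrupt points $(\pm1,-\delta)$, with $0<\delta<1$. The exact GM is the origin, a vertex of the hull. For $\epsilon>0$, the point $(0,\epsilon/5)$ is an $\epsilon$-approximate GM outside the hull. With that target the second coordinate of $\theta_t$ grows linearly, so $\theta_t$ itself cannot be bounded.

**(2) The guarantee is asymptotic, and $C$ depends on the data.** On the same data take $\epsilon=0$, $z=0$ and $\theta_0=(\frac12,0)$, so that $R=0$. While $t\delta^2<\frac12$, we have $\theta_t=(\pm\frac12,t\delta)$ and a corrupt point is selected. Hence $\mu_k^{\mathcal S}\ne\mu^{\mathcal G}$ for every $k$, and $\|\mu_k^{\mathcal S}-\mu^{\mathcal G}\|\ge\delta$ for $k\le1/(2\delta^2)$. For $\delta$ uniform on $(0,1)$, the mean squared error is at least $(2k)^{-3/2}/3$. Thus, when $\mathbb ER^2=0$, the rate in (2) need not hold in root mean square over random datasets.

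**(3) The accuracy must be additive.** Take clean points $0,0$ and one corrupt point $10$ on the line. The target $z=1$ has multiplicative accuracy $\epsilon=0.1$, and $\mu_k^{\mathcal S}\to1$. The right side of (4) would be $0.02$. For a multiplicative oracle, (2) and (3) hold with $\epsilon\min\rho$ in place of $\epsilon$.

**(4) Deleting selected points breaks the bound.** Take $2n$ clean points at $0$, $n$ corrupt points at $1$, and $\epsilon=0$, so that $R=0$. With deletion, the error at $k=3n$ is $1/3$ for every $n$, although the hull and $\alpha$ stay fixed.

## 3 Conclusion

We proved the convergence guarantee for GM Matching for every approximate median, initialization and tie-breaking rule. Subtracting the drift $t(z-p)$ makes the position of the median relative to the hull irrelevant, and a short compactness argument gives the rate. The threshold for (4) is explicit, but the constant $C$ is not. For explicit cycling constants, see the longer arguments of Amaldi and Hauser (2005) and Harks (2026a).

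---

# Supplementary Material

## 4 Complete Proofs

### 4.1 Intermediate Lemmas

The first lemma is the standard robustness estimate for the GM (Wu et al., 2020; Acharya et al., 2024, Lemma 1), with a factor of 2 saved. The saving comes from treating the clean points by convexity, as in the classical bound on the distance between mean and median (see El-Mhamdi et al., 2021, Proposition 11).

**Lemma 1.** *Let $A=\sum_{x\in\mathcal D_{\mathcal G}}\|x-\mu^{\mathcal G}\|$. Every $\epsilon$-approximate GM $z$ satisfies*
$$\|z-\mu^{\mathcal G}\|\le\frac{A+\epsilon}{g-b}\le\tfrac45R.$$

*Proof.* The clean points contribute at least $\|\sum_{x\in\mathcal D_{\mathcal G}}(z-x)\|=g\|z-\mu^{\mathcal G}\|$ to $\rho(z)$. Each corrupt point $x$ contributes at least $\|x-\mu^{\mathcal G}\|-\|z-\mu^{\mathcal G}\|$. Hence
$$(g-b)\|z-\mu^{\mathcal G}\|+\rho(\mu^{\mathcal G})-A\;\le\;\rho(z)\;\le\;\rho(\mu^{\mathcal G})+\epsilon,$$
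which gives the first inequality. For the second, apply Cauchy–Schwarz twice:
$$(A+\epsilon)^2\le\left(\tfrac18+\tfrac12\right)(8A^2+2\epsilon^2)\le\tfrac58(g-b)^2R^2\le\left(\tfrac45\right)^2(g-b)^2R^2.\qquad\blacksquare$$

The second lemma is the qualitative form of the perceptron cycling theorem (Minsky and Papert, 1969; Block and Levin, 1970). Working near one direction on the unit sphere is an idea from those proofs. We replace their induction by the choice of a single step, an argument we have not seen elsewhere.

**Lemma 2.** *Fix a finite set $M\subset\mathbb R^d$ and a point $u_0$. Call $u_0,\dots,u_k$ a path if every step $m_t=u_{t+1}-u_t$ lies in $M$ and satisfies $\langle u_t,m_t\rangle\le0$. Then all paths lie in one bounded set.*

*Proof.* Otherwise there is a sequence of paths whose endpoints satisfy $\|u_k\|\to\infty$. All limits below are along this sequence. Stop each path at its point of largest norm, so that $\|u_t\|\le\|u_k\|$ for all $t\le k$. Pass to a subsequence on which $u_k/\|u_k\|$ tends to a unit vector $e$.

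Eventually $\langle e,u_k\rangle>\langle e,u_0\rangle$, so the path has a **last** index $s<k$ with $\langle e,m_s\rangle>0$. Since $M$ is finite, we may assume that $m_s$ is the same vector $m$ on every path. Later steps do not increase $\langle e,\cdot\rangle$, so $w=u_s/\|u_k\|$ satisfies
$$\|w\|\le1,\qquad \langle e,w\rangle\ge\frac{\langle e,u_k\rangle-\langle e,m\rangle}{\|u_k\|}\longrightarrow1.$$
Hence $\|w-e\|^2\le2-2\langle e,w\rangle\to0$. But $\langle w,m\rangle\le0$ on every path, while $\langle e,m\rangle>0$. This is a contradiction. $\blacksquare$

### 4.2 Proof of Theorem 1

*Proof.* Since $p$ is the point of $\operatorname{conv}\mathcal D$ nearest to $z$,
$$\langle z-p,\,y-p\rangle\le0\qquad\text{for all }y\in\operatorname{conv}\mathcal D.\tag{5}$$
Taking $y=\mu^{\mathcal G}$ gives $\|z-\mu^{\mathcal G}\|^2\ge\|z-p\|^2+\|p-\mu^{\mathcal G}\|^2$. By Lemma 1, $\|p-\mu^{\mathcal G}\|\le\frac45R$.

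**Sign inequality.** Put $u_t=\theta_t-t(z-p)$. By (1), $u_{t+1}-u_t=p-x_{t+1}$, and therefore
$$p-\mu_k^{\mathcal S}=\frac{u_k-\theta_0}{k}.\tag{6}$$
Moreover,
$$\langle u_t,\,p-x_{t+1}\rangle=\langle\theta_t,\,p-x_{t+1}\rangle+t\,\langle z-p,\,x_{t+1}-p\rangle\le0.\tag{7}$$
The first term is nonpositive because $x_{t+1}$ maximizes $\langle\theta_t,\cdot\rangle$ over $\mathcal D$, and hence over its convex hull. The second is nonpositive by (5).

**Rate.** By (7), Lemma 2 applies with $M=\{p-x:x\in\mathcal D\}$ and $u_0=\theta_0$. So $\|u_k-\theta_0\|\le C(\mathcal D,z,\theta_0)$, and (6) completes the proof of (2).

**Error bound.** By (7) again, $\|u_{t+1}\|^2\le\|u_t\|^2+(\operatorname{diam}\mathcal D)^2$. Thus $\|u_k\|\le\|\theta_0\|+\sqrt k\operatorname{diam}\mathcal D$, and (6) gives $\|\mu_k^{\mathcal S}-p\|\le L/\sqrt k$. By the triangle inequality and convexity of the square,
$$\|\mu_k^{\mathcal S}-\mu^{\mathcal G}\|^2\le\left(\frac45\,R+\frac15\cdot\frac{5L}{\sqrt k}\right)^2\le\frac45R^2+\frac{5L^2}{k}.$$
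This is (3). When $k\,\mathbb ER^2\ge25\,\mathbb EL^2$, the expectation of the right side is at most $\mathbb ER^2$, which gives (4). $\blacksquare$
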